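# THE EXACT BIT COST OF RETRIEVAL FROM A COMPRESSED KV CACHE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head can retrieve among exponentially many cached entries, and its cache is often stored in compressed form. We determine the least number of bits that any such form must keep. A memory receives $N$ independent key-value pairs, with $\log N$ proportional to the key dimension, and must return a value from a noisy cue for its key. It may process the entries jointly and in any way. To leading order, the optimal cost per entry is the accuracy above chance times the sum of the value length and an explicit **key cost**: the information bottleneck function of the key and cue, evaluated at $\log N$, minus $\log N$. The key cost persists when the values are single bits, where the known identification converses give nothing. The formula holds for keys made of i.i.d. blocks and for broad classes of continuous and discrete cue channels, including Hopfield's bit flips. For Gaussian keys with a band-energy profile, eviction, band projection and vector quantization together are optimal, so no merged, learned or recurrent state does better. The converse rests on a structure theorem. After a small reweighting, every Gaussian-smoothed measure on a ball of radius $O(\sqrt d)$ is approximately a mixture of Lipschitz images of a Gaussian, with a mixture label that survives the noise.

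## 1 INTRODUCTION

The key-value (KV) cache of a transformer acts as an associative memory: a query resembling a stored key recovers that key's value. Anonymous (2027) develops this view under rotary position embeddings (RoPE), in order to predict what compression does to retrieval. That work gives a capacity law, with $\log N$ proportional to the head dimension, and a certificate for edits of stored keys. Neither says how far a cache can be compressed. The law assumes unlimited precision. The certificate excludes eviction, and on each audited method it covers a median of at most 2.1% of long-range reads, although most reads survive.

We ask for the limit itself: how many bits per entry does retrieval need? The answer is known when the reader must name the *index* of the matching entry (Westover & O'Sullivan, 2008; Tuncel, 2009). An associative memory only has to return a *value*, which may be much shorter than an index. It is free to superpose entries and keep no separate record of any key.

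In two neighboring settings this freedom removes the key cost almost entirely. With exact cues, hashing stores one-bit values in $O(1)$ bits per entry (Chazelle et al., 2004). With noisy cues and dimension a large multiple of $N$, the signs of a Hebbian sum do the same at any fixed error rate. We prove that with noisy cues and exponentially many entries, joint coding saves only the order of the entries. Our **contributions** are the following.

- A single-letter formula for the optimal storage at every load below capacity, every accuracy and every value length, over all encoders and readers (Theorem 1).
- A decomposition of Gaussian-smoothed measures, with constants independent of the dimension (Theorem 2).
- A converse showing that accuracy above chance comes only from entries on which the memory spends the full key cost (Theorem 3).
- Closed forms for Gaussian band profiles and binary patterns, including a capacity law at a finite bit budget (Corollaries 1–3).

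## 2 THE COMPRESSED ASSOCIATIVE MEMORY

### 2.1 Setup and Notation

Logarithms are natural. We write $\gamma_t$ for the law or density of $\mathcal N(0,tI)$, $(W_t)$ for a standard Brownian motion independent of the data, and $\mathcal W_2$ for the quadratic Wasserstein distance.

**Keys and cues.** A key and its cue consist of $n$ independent blocks, each distributed as a fixed pair $(X_0,Y_0)$. A block may be one rotary band or a fixed group of bands. We allow two types of source.

- **(G)** $Y_0=Z_0+G$. The pair $(X_0,Z_0)$ has any joint law on Euclidean spaces with $Z_0\in\mathbb R^r$ and $\mathbb E|Z_0|^4<\infty$, and $G\sim\mathcal N(0,I_r)$ is independent of it. We set $d=rn$.
- **(F)** $X_0$ and $Y_0$ take finitely many values, and all transition probabilities are positive.

The step from $X_0$ to $Z_0$ can model band gains, random phase errors or masking. By rescaling, the Gaussian component can be arbitrarily weak.

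**Memory and readout.** The keys $k_1,\dots,k_N$ are independent. The values $v_j$ are uniform on $\{0,1\}^b$, independent of each other and of the keys. An encoder maps all $N$ pairs to a state $M$ in a finite set $\mathcal M$. For a uniform index $J$, the reader receives $M$ and a cue $Y$ for $X:=k_J$, and outputs $\hat v$. Both maps are arbitrary and may share randomness. The *accuracy* is $\Pr(\hat v=v_J)$ and the *rate* is $\log|\mathcal M|/(Nn)$.

RoPE rotates each key by its write time, which the encoder knows, and the cue by the read time, which the reader knows. We can therefore work before rotation, and the results hold for every spectrum.

**Scaling.** We let $n\to\infty$ with $\frac1n\log N\to\alpha$, where $0<\alpha<I(X_0;Y_0)$. Either $b\ge1$ is fixed and $\beta:=0$, or $b\to\infty$ with $\frac bn\log 2\to\beta<\infty$. Chance accuracy is $a_0:=\lim2^{-b}$. Let $R^*(a)$ be the infimum of limiting rates over memories with accuracy at least $a-o(1)$.

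### 2.2 The Key Cost

Define
$$\Phi(\alpha):=\inf\{I(V;X_0):\ V-X_0-Y_0\text{ Markov},\ I(V;Y_0)\ge\alpha\}-\alpha .$$

**Lemma 1 (Tensorization).** *The function $\Phi$ is nonnegative, convex and nondecreasing, and it is finite and continuous on $(0,I(X_0;Y_0))$. For an $n$-block key $X$ with cue $Y$, every Markov chain $V-X-Y$ satisfies*
$$I(V;X)-I(V;Y)\ge n\,\Phi\big(I(V;Y)/n\big).$$

This is classical (Witsenhausen & Wyner, 1975). Appendix A recalls the proof.

## 3 CAPACITY AT A BUDGET

**Theorem 1 (Exact storage rate).** *For every source of type (G) or (F) and every $a\in[a_0,1]$,*
$$R^*(a)=(a-a_0)\big(\Phi(\alpha)+\beta\big).$$

The optimal memory is simple. It evicts a fixed fraction of the entries, drops those that carry a default value, vector-quantizes each remaining key, and stores the result as an unordered set. Discarding the order accounts for the term $-\alpha$ in $\Phi$. Because the rate is linear in $a$, it is optimal to meet a short budget by eviction, leaving the precision of the retained keys unchanged.

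The substance of the theorem is the converse. For $a=1$ and $\beta<\alpha$, the identification argument applies Fano's inequality and Lemma 1 to $V=(M,v_J)$. It gives only $\Phi(\beta)+\beta$, which is zero for values from any fixed vocabulary. Theorem 1 shows that the number of stored entries sets the key cost, whatever the length of the answer.

## 4 CONSERVATION OF ADDRESS

A memory that returns one bit need not contain any explicit index. The next theorem constructs a substitute, which we call an *address*. It makes no independence assumption.

**Theorem 2 (Address decomposition).** *For every $A\ge1$ and $\varepsilon\in(0,1)$ there is an integer $\Lambda$ with the following property. Let $d\ge1$, let $s\in[\frac12,1]$, and let $\mu$ be any probability measure on $\{z\in\mathbb R^d:|z|\le A\sqrt d\}$. There is a pair $(U,Z)$ such that, with $Y=Z+W_s$:*

*(i) $\mathrm{Law}(Z)\le e^{\varepsilon d}\mu$;*

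*(ii) $I(U;Z)\le I(U;Y)+\varepsilon d$;*

*(iii) there are $\Lambda$-Lipschitz maps $\Psi_u:\mathbb R^{\Lambda d}\to\mathbb R^d$ with $\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(Y\mid U),(\Psi_U)_\#\gamma_1\big)\le\varepsilon d$.*

Part (ii) says that the noise destroys almost no information about the address. Part (iii) says that the law at each address has a short description.

For a deterministic encoder, let $f_m$ be the density of $\mathrm{Law}(X\mid M=m)$ with respect to $\mathrm{Law}(X)$. Then $\log f_M(X)$ measures the information spent on the queried key, and its mean is $I(X;M)$.

**Theorem 3 (Conservation of address).** *Take a source of type (G) and $0<R<\Phi(\alpha)$. Every sequence of deterministic memories, of any finite sizes, satisfies*
$$\Pr(\hat v=v_J)\le a_0+\Pr\big(\log f_M(X)>Rn\big)+o(1).$$

The proof has three parts.

1. Independent keys do not overpopulate any region that has a short description and mass well above $1/N$. Suppose the cue law given $M$ is exponentially denser than the prior somewhere. Then each component supplied by Theorem 2 there has prior mass at most about $1/N$.
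2. The state and the address together therefore carry about $\log N$ nats on the cue. Since the address survives the noise, Lemma 1 forces a cost of $n\Phi(\alpha)$.
3. Where the cue law is not exponentially denser than the prior, the reader can be replaced by one with an $o(N)$-bit description. Such a reader cannot beat chance.

Appendices B and C prove Theorems 2 and 3.

## 5 OPTIMAL COMPRESSION

Consider Gaussian keys whose $i$-th rotary band has two independent coordinates of variance $\sigma_i^2$, with cue $Y=X+W_1$. The profile takes finitely many values in fixed proportions. Write $R_{\rm key}:=n\Phi(\alpha)$ for the key cost per entry, in nats.

**Corollary 1 (Band water-filling).** *There is a level $\kappa>0$ such that, up to $o(d)$,*
$$\log N=\sum_i\log^+\frac{1+\sigma_i^2}{1+\kappa},\qquad R_{\rm key}=\sum_i\log^+\frac{\sigma_i^2}{\kappa}-\log N .$$

The optimal memory deletes the bands with $\sigma_i^2\le\kappa$ and quantizes the others to a common distortion $\kappa$. Thus the three axes of compression considered by Anonymous (2027), namely tokens, dimensions and precision, already reach the limit. The optimal projection is band-diagonal, so it commutes with the rotation.

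**Corollary 2 (Capacity at a budget).** *Suppose that $D$ bands have signal-to-noise ratio $\lambda$, the others are uninformative, and $1\ll b\ll D$. With $R_{\rm key}=\Theta(D)$ nats per entry, the largest load retrievable with vanishing error satisfies*
$$\log N_{\max}=D\log\Big(1+\lambda\big(1-e^{-R_{\rm key}/D}\big)\Big)+o(D).$$

The ablations of Anonymous (2027) suggest modeling a distant cue as informative only on the bands still coherent at that distance. Under this assumption, Corollary 2 prices distance in bits. For $N=2^{17}$ and $\lambda=1$, the leading term is 21 bits per key at $D=64$ and 47 bits at $D=20$, and it diverges as $D$ falls to 17.

**Corollary 3 (Binary patterns).** *Let keys be uniform on $\{0,1\}^n$, and let the cue flip each bit with probability $\varphi\in(0,\frac12)$. Write $h_2$ for binary entropy and $\varphi\star\tau=\varphi+\tau-2\varphi\tau$. If $\tau\in(0,\frac12)$ solves $\alpha=\log2-h_2(\varphi\star\tau)$, then $\Phi(\alpha)=h_2(\varphi\star\tau)-h_2(\tau)$.*

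Appendix D proves Theorem 1 and the corollaries.

## 6 RELATED WORK

The closest results concern identification from compressed databases, where the optimal rate is $\Phi(\alpha)+\alpha$ (Westover & O'Sullivan, 2008; Tuncel, 2009). Our achievability scheme combines theirs with the coding of unordered sets (Varshney & Goyal, 2006). The function $\Phi$ also governs common randomness generation (Ahlswede & Csiszár, 1998).

Exponential capacity of associative memories is known without a bit budget (Demircigil et al., 2017; Ramsauer et al., 2021). The recall lower bounds of Nichani et al. (2024) and Zhou (2026) count the bits in the values. Goswami et al. (2017) bound the size of distance-sensitive filters that have no false negatives on worst-case inputs. Brown et al. (2021) and Feldman et al. (2025) prove memorization bounds for cluster problems by strong data processing. For KV caches, Haverbeck et al. (2026) study compression to a bounded number of entries, Laus et al. (2026) use transform coding, and Yang et al. (2026) motivate eviction by the information bottleneck. We know of no earlier exact rate for recalling short values from noisy cues at exponential load under unrestricted joint compression.

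Theorem 2 is in the spirit of the measure decompositions of Austin (2018) and Eldan (2018). Its proof uses the fact that Langevin dynamics reaches small relative Fisher information without having to mix (Balasubramanian et al., 2022; Liu et al., 2024). We apply this to a Moreau envelope of the log-density, and a trace identity returns us to the original Gaussian channel.

## 7 CONCLUSION

We determined the storage that retrieval from noisy cues requires at exponential load. Any memory that beats chance pays for an address of about $\log N$ nats, even if it returns a single bit. Eviction and per-key quantization, followed by discarding the order, attain the bound.

**Limitations.** The results are asymptotic and concern independent keys with independent blocks. Trained caches contain redundancy that a compressor may exploit. We measure retrieval accuracy, and the optimal memory does not reproduce every attention logit. Its codebook is exponentially large in $n$; it is independent of the data and is not counted in the rate. We do not treat $\log N=o(n)$ or discrete channels with zero transition probabilities.

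## A TOOLS

The letter $C$ denotes constants independent of $n$, $d$ and $\varepsilon$. We write $h$ for differential entropy.

### A.1 Standard facts

**(S1)** The Gaussian transport and log-Sobolev inequalities of Talagrand and Gross state that $\mathcal W_2^2(q,\gamma_1)\le2\,\mathrm{KL}(q\|\gamma_1)\le\mathbb E_q|\nabla\log(q/\gamma_1)|^2$. The Poincaré inequality states that $\operatorname{Var}f(W_1)\le\mathbb E|\nabla f(W_1)|^2$ (Bakry et al., 2014).

**(S2)** Let $\nabla\log\nu$ be smooth and Lipschitz. Along $d\xi_u=\nabla\log\nu(\xi_u)\,du+\sqrt2\,dB_u$, the law $q_u$ satisfies $\frac d{du}\mathrm{KL}(q_u\|\nu)=-\mathbb E_{q_u}|\nabla\log(q_u/\nu)|^2$ (Bakry et al., 2014).

**(S3)** A product law $P$ on $n$ blocks can be coupled with any law $Q$ so that the expected number of differing blocks is at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$ (Marton, 1986).

**(S4)** If any two inputs of a channel give output laws within total variation $1-\omega$, the channel contracts KL by the factor $1-\omega$ (Polyanskiy & Wu, 2025, Chapter 33). By the chain rule and convexity, a product of such channels does the same when the reference input law is a product.

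### A.2 Proof of Lemma 1

Data processing gives $\Phi\ge0$, and time sharing gives convexity. Since $\Phi(0)=0$, the function is nondecreasing. Fine quantizations of $X_0$ show that it is finite below $I(X_0;Y_0)$, hence continuous on the open interval.

Let $V_i=(V,X_1,\dots,X_{i-1})$, where subscripts index blocks. Then $V_i-X_i-Y_i$ is Markov, $I(V;X)=\sum_iI(V_i;X_i)$, and $I(V;Y)\le\sum_iI(V_i;Y_i)$. Convexity and monotonicity of $\alpha\mapsto\Phi(\alpha)+\alpha$ finish the proof. □

### A.3 Regularity of smoothed densities

The next estimate is a form of one due to Polyanskiy & Wu (2016).

**Lemma 2.** *The density $p$ of $Z+W_\tau$ satisfies $|\nabla\log p(y)|\le(|y|+\mathbb E|Z|)/\tau$. Now fix $\tau>0$, let $p_V$ be the density of $Z+W_\tau$ given $V$, and suppose all vectors below have second moment $O(d)$. For any $\xi,\xi'$ jointly distributed with $V$,*
$$\mathbb E|\log p_V(\xi)-\log p_V(\xi')|\le C\sqrt{d\,\mathbb E|\xi-\xi'|^2}.\tag{1}$$
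*If $W$ is independent of $(V,Z,Z')$, then*
$$|h(Z+W_\tau\mid V)-h(Z'+W_\tau\mid V)|\le C\sqrt{d\,\mathbb E|Z-Z'|^2}.\tag{2}$$

*Proof.* We have $\tau\nabla\log p(y)=\mathbb E[Z-y\mid Z+W_\tau=y]$. The posterior reweights the prior by a decreasing function of $|Z-y|$, so it does not increase the mean of $|Z-y|$. This gives the gradient bound. Integration along a segment and Cauchy–Schwarz give (1). For (2), use $h(Z'+W_\tau\mid V)\le-\mathbb E\log p_V(Z'+W_\tau)$, then (1), then symmetry. □

### A.4 Cells

For an integer $K\ge2$, partition $\mathbb R^r$ into *cells*: the cube $[-K,K)^r$ and the unit lattice cubes outside it.

**Lemma 3.** *The list of cells containing the $n$ blocks of a random vector $Z$ has entropy at most $C(n+\mathbb E|Z|^2)/K$, where $C$ depends only on $r$.*

*Proof.* Give the central cell weight $1-1/K$. Give the unit cube at $j\in\mathbb Z^r$ weight $c_rK^{-1}(1+|j|)^{-r-1}$, with $c_r$ small enough that the weights sum to at most one. The cell containing $z$ then has code length at most $C(1+|z|^2)/K$. Entropy is at most expected code length. □

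### A.5 A net for Lipschitz images

**Lemma 4.** *There is a set $\mathcal Q$ of laws on $\mathbb R^d$, with $\log|\mathcal Q|=e^{O(\log^4d)}$, that has the following property. Let $\pi$ have second moment at most $d^2/4$, let $\Lambda\le\log d$, and let $\Psi:\mathbb R^{\Lambda d}\to\mathbb R^d$ be $\Lambda$-Lipschitz. Then some $Q\in\mathcal Q$ satisfies*
$$\mathcal W_2(\pi,Q)\le\mathcal W_2(\pi,\Psi_\#\gamma_1)+\sqrt{d/\log d}+1.$$

*Proof.* Pad the domain to dimension $d'=\lceil d\log d\rceil$. The Jacobian of $\Psi$ has squared Frobenius norm at most $d\log^2d$. Hence the Hermite components of degree above $k=\lceil\log^3d\rceil$ have total squared $L^2(\gamma_1)$ norm at most $d/\log d$.

Polynomial maps of degree at most $k$ form a space of dimension at most $d(d'+1)^k=e^{O(\log^4d)}$. Take a minimal 1-net of its ball of radius $d$. Let $\mathcal Q$ consist of the images of $\gamma_1$ under these maps, together with $\delta_0$. This handles $\|\Psi\|_{L^2}\le d$. In the remaining case, $\mathcal W_2(\pi,\Psi_\#\gamma_1)\ge d/2\ge\mathcal W_2(\pi,\delta_0)$. □

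### A.6 Smoothing has low rank

For a source of type (G), let $Z$ be the cue before Gaussian noise is added. Write $Y_t=Z+W_t$, and let $P_t$ be its law or density.

**Lemma 5.** *Fix $t\in(0,1)$. There are a constant $c>0$, sets $\Omega$ with $P_t(\Omega)\to1$, and subspaces $\mathcal H\subset L^2(P_t|_\Omega)$ of dimension at most $e^{\alpha n/2}$, such that $u*\gamma_{1-t}$ is within $e^{-cn}$ of $\mathcal H$ whenever $|u|\le1$.*

*Proof.* Let one block of $Y_t$ lie in cell $\Gamma$ with probability $\pi_\Gamma$, and let $P^\Gamma$ be its conditional law there. Convolution with $\gamma_{1-t}$ is a contraction $T_\Gamma:L^2(P^\Gamma*\gamma_{1-t})\to L^2(P^\Gamma)$. Its singular value 1 is simple, because equality in Jensen's inequality forces a constant function. By convexity of $x\mapsto1/x$,
$$\|T_\Gamma\|_{\rm HS}^2\le\mathbb E_{y,y'\sim P^\Gamma}\int\frac{\gamma_{1-t}(x-y)^2}{\gamma_{1-t}(x-y')}\,dx\le e^{\operatorname{diam}(\Gamma)^2/(1-t)}.$$

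For $p\ge2$, let $\tau_\Gamma$ be the sum of the $p$-th powers of the singular values. Then $\tau_\Gamma\le e^{r/(1-t)}$ for unit cubes, and $\tau_\Gamma\to1$ as $p\to\infty$ for the central cell. Using Lemma 3, choose $K$ and then $p$ so that $\sum_\Gamma\pi_\Gamma\log(\tau_\Gamma/\pi_\Gamma)<\alpha/4$.

Let $\Omega$ be the union of the products $\Gamma_1\times\dots\times\Gamma_n$ with $\prod_i\tau_{\Gamma_i}\le e^{\alpha n/4}\prod_i\pi_{\Gamma_i}$. The law of large numbers gives $P_t(\Omega)\to1$. On each product, convolution acts as $\bigotimes_iT_{\Gamma_i}$, which has at most $e^{pcn}\prod_i\tau_{\Gamma_i}$ singular values above $e^{-cn}$. Let $\mathcal H$ be spanned by the corresponding left singular vectors, over all products in $\Omega$. For $c=\alpha/(4p)$, its dimension is at most $e^{\alpha n/2}$. On each product the residual has conditional $L^2$ norm at most $e^{-cn}$. □

## B ADDRESS DECOMPOSITION

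We prove Theorem 2. By rescaling and enlarging $A$, assume $s=1$. Fix a small $\eta\in(0,1)$ and put $\varepsilon_1=(1+2A\sqrt\eta)^2-1$. In this appendix $C$ depends only on $A$.

### B.1 Regularizing the log-density

For $w\in\mathbb R^d$, set
$$\psi(w)=\log\int e^{\langle z,w\rangle-|z|^2/2}\mu(dz),\qquad\pi_w(dz)=e^{\langle z,w\rangle-|z|^2/2-\psi(w)}\mu(dz).$$
The function $\psi$ is smooth and convex. Its gradient and Hessian are the mean and covariance of $\pi_w$, and $\int e^\psi d\gamma_1=1$. Define its Moreau envelope
$$\tilde\psi(y)=\min_w\big\{\psi(w)+|y-w|^2/(2\eta)\big\}.$$
The minimizer $w=w(y)$ solves $y=w+\eta\nabla\psi(w)$ and is smooth in $y$. Write $\bar z=\nabla\psi(w(y))$ and $H=\nabla^2\psi(w(y))$. Differentiation gives
$$\nabla w=(I+\eta H)^{-1},\qquad\nabla\tilde\psi=\bar z,\qquad\nabla^2\tilde\psi=\tilde H:=H(I+\eta H)^{-1}\preceq I/\eta .$$

Since $|\nabla\psi|\le A\sqrt d$, we have $\tilde\psi\ge\psi-\eta A^2d/2$. Hence $\mathcal Z:=\int e^{\tilde\psi}d\gamma_1\ge e^{-\eta A^2d/2}$. Let $\nu=e^{\tilde\psi}\gamma_1/\mathcal Z$.

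Draw $\tilde Y\sim\nu$ and then $Z\sim\pi_{w(\tilde Y)}$. With respect to $\mu(dz)\gamma_1(y-z)\,dy$, the pair $(Z,\tilde Y)$ has density
$$\mathcal Z^{-1}\exp\big(\eta|\bar z|^2/2-\eta\langle z,\bar z\rangle\big)\le e^{2\eta A^2d}.\tag{3}$$
This proves (i) for small $\eta$.

### B.2 A trace identity

By (3), the law of $\tilde Y-Z$ has KL divergence at most $2\eta A^2d$ from $\gamma_1$. So (S1) gives $\mathbb E|\tilde Y-Z|^2\le(1+\varepsilon_1)d$.

We compute the same moment another way. Given $\tilde Y$, the vector $Z$ has mean $\bar z$ and covariance $H$. Also $\nabla\log\nu(y)=\bar z-y$, so integration by parts gives $\mathbb E|\tilde Y-\bar z|^2=d-\mathbb E\operatorname{tr}\tilde H$. Therefore
$$\mathbb E\operatorname{tr}(H-\tilde H)=\mathbb E|\tilde Y-Z|^2-d\le\varepsilon_1d.\tag{4}$$

### B.3 Constructing the address

Run the stationary diffusion
$$d\xi_u=\big(\nabla\tilde\psi(\xi_u)-\xi_u\big)du+\sqrt2\,dB_u,\qquad\xi_0\sim\nu .$$
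Its drift is smooth and $(1/\eta)$-Lipschitz. Let $q_u$ be the density of $\xi_u$ given $\xi_0$, which is smooth and positive for $u>0$.

Let $q^{\rm OU}$ be the density of $\mathcal N(e^{-1}\xi_0,(1-e^{-2})I)$. Girsanov's theorem gives $\mathrm{KL}(q_1\|q^{\rm OU})\le A^2d/4$. Moreover $\log(q^{\rm OU}/\gamma_1)(y)\le d+|y|^2/2$ and $\mathbb E|\xi_1|^2\le Cd$. Hence
$$\mathbb E\,\mathrm{KL}(q_1\|\nu)=I(\xi_0;\xi_1)\le\mathbb E\,\mathrm{KL}(q_1\|\gamma_1)\le Cd .$$
By (S2), some $T\in[1,1+C/\varepsilon_1]$ satisfies
$$\mathbb E\,|\nabla\log(q_T/\nu)(\xi_T)|^2\le\varepsilon_1d.\tag{5}$$
Set $U=\xi_0$ and $\tilde Y=\xi_T$, and draw $Z\sim\pi_{w(\tilde Y)}$ as before. Thus $U-\tilde Y-Z$ is Markov.

### B.4 Returning to the Gaussian channel

Given $U$ and $Z=z$, the density of $\tilde Y$ is proportional to $q_T(y)\exp\big(\langle z,w(y)\rangle-\psi(w(y))\big)$. The gradient of its log-ratio to $\gamma_1(y-z)$ is
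$$\nabla\log q_T+(\nabla w)(z-\bar z)+y-z=\nabla\log(q_T/\nu)-(I-\nabla w)(z-\bar z).$$
The two terms on the right are orthogonal in $L^2$, because $\mathbb E[Z-\bar z\mid U,\tilde Y]=0$. The matrix $I-\nabla w$ commutes with $H$ and has eigenvalues in $[0,1)$. So the second term has mean square
$$\mathbb E\operatorname{tr}\big[(I-\nabla w)^2H\big]\le\mathbb E\operatorname{tr}\big[(I-\nabla w)H\big]=\mathbb E\operatorname{tr}(H-\tilde H).$$
Combining (4), (5) and (S1),
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Y\mid U,Z)\,\|\,\mathcal N(Z,I)\big)\le\varepsilon_1d.\tag{6}$$
By (S1) again, we can realize $Y=Z+W_1$, with $W_1$ independent of $(U,Z)$, so that
$$\mathbb E|Y-\tilde Y|^2\le2\varepsilon_1d.\tag{7}$$

### B.5 Proof of (ii)

Let $p$ and $p_U$ be the densities of $Y$ and of $Y$ given $U$. By (6) and convexity, $\mathbb E\,\mathrm{KL}(q_T\|p_U)\le\varepsilon_1d$. Then (1) and (7) give
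$$h(\tilde Y)\le-\mathbb E\log p(\tilde Y)\le h(Y)+C\sqrt{\varepsilon_1}\,d,$$
$$h(\tilde Y\mid U)\ge-\mathbb E\log p_U(\tilde Y)-\varepsilon_1d\ge h(Y\mid U)-C\sqrt{\varepsilon_1}\,d .$$
Hence $I(U;Z)\le I(U;\tilde Y)\le I(U;Y)+C\sqrt{\varepsilon_1}\,d$. This is (ii) for small $\eta$.

### B.6 Proof of (iii)

Take two solutions with the same starting point whose driving paths differ by $\Delta_u$. By Gronwall's inequality, their values at time $T$ differ by at most
$$\sqrt2\,|\Delta_T|+\sqrt2\,\eta^{-1}e^{T/\eta}\int_0^T|\Delta_u|\,du .\tag{8}$$

Let $\bar B$ interpolate $B$ linearly on $k$ equal steps of $[0,T]$. It is a linear function of a standard Gaussian vector $G\in\mathbb R^{kd}$ independent of $U$, and $\sup_u|\bar B_u|\le\sqrt T|G|$. Let $\Psi_U(G)$ be the solution at time $T$ driven by $\bar B$. By (8), its Lipschitz constant is bounded in terms of $A$ and $\eta$.

Since $\bar B_T=B_T$ and $\mathbb E|B_u-\bar B_u|^2\le Td/k$, (8) also gives $\mathbb E|\tilde Y-\Psi_U(G)|^2\le\varepsilon_1d$ for some $k=k(A,\eta)$. Together with (7), this proves (iii) for small $\eta$ and large $\Lambda$. □

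## C CONSERVATION OF ADDRESS

### C.1 Setup

Choose $\delta\in(0,\alpha/3)$ and $\frac12\le s<t<1$ with
$$\Phi(\alpha-3\delta)>R+2\delta,\qquad\tfrac r2\log(1/s)\le\delta .\tag{9}$$
Put $\ell=(\alpha-\delta)n$. Attach to every key $k_j$ its own cue $Z_j$ before Gaussian noise. Let $Z=Z_J$ and $Y_u=Z+W_u$, so that the reader sees $Y_1$.

For $Q$ in the net of Lemma 4, let $g_Q$ be the density of $Q*\gamma_{t-s}$, and define the test function $u_Q=\min(1,e^{-\ell}g_Q/P_t)$. The variables $(u_Q*\gamma_t)(Z_j)$ are independent, lie in $[0,1]$, and have mean at most $e^{-\ell}$. By Chernoff's bound, their average exceeds $3e^{-\ell}$ with probability at most $\exp(-Ne^{-\ell})$. Here $Ne^{-\ell}=e^{\delta n+o(n)}$, while $\log|\mathcal Q|=e^{o(n)}$. So the event
$$\mathcal D=\Big\{\frac1N\sum_j(u_Q*\gamma_t)(Z_j)\le3e^{-\ell}\ \text{ for all }Q\in\mathcal Q\Big\}$$
has probability $1-o(1)$.

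Let $\mathcal E$ be the event that all of the following hold:

- $\mathcal D$ occurs;
- $f_M(X)\le e^{Rn}$;
- the fourth powers of the block norms of $Z$ sum to at most $(\mathbb E|Z_0|^4+1)n$.

On $\mathcal E$ we have $|Z|\le A\sqrt d$ for a constant $A$. Also,
$$\Pr(\mathcal E^c)\le\Pr(\log f_M(X)>Rn)+o(1).\tag{10}$$

Define
$$\mu_m=\Pr(Z\in\cdot\,,\ \mathcal E\mid M=m),\qquad F_m=(\mu_m*\gamma_t)/P_t .$$
The index $J$ is independent of the data, and $\mathcal E\subset\mathcal D$. Hence $\int u_QF_mP_t\le3e^{-\ell}$, that is,
$$\int\min(g_Q,e^\ell P_t)\,F_m\le3\qquad\text{for every }m\text{ and every }Q\in\mathcal Q.\tag{11}$$

When $\mu_m\ne0$, Lemma 2 and the Poincaré inequality give
$$|\nabla\log F_m(y)|\le C(|y|+\sqrt d),\qquad\operatorname{Var}\log F_m(z+W_t)\le Cn\quad\text{for }|z|\le A\sqrt d.\tag{12}$$

### C.2 Entries stored below the key cost do not stand out

**Proposition 1.** *For every $c>0$, $\Pr\big(\mathcal E,\ F_M(Y_t)>e^{cn}\big)\to0$.*

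*Proof.* Suppose instead that $\Pr(\mathcal E,\ F_M(Y_t)>e^{3cn})\ge3\vartheta$ along a subsequence, for some $c,\vartheta>0$. Let
$$S_m=\{z:\mathbb E\log F_m(z+W_t)\ge2cn\},\qquad\mathcal E'=\mathcal E\cap\{Z\in S_M\}.$$
By (12) and Chebyshev's inequality, $\Pr(\mathcal E')\ge2\vartheta$ for large $n$. So the states with $\Pr(\mathcal E'\mid M=m)\ge\vartheta$ have total probability at least $\vartheta$.

**A new joint law.** Write $P$ for the original law. Fix $\varepsilon>0$ and define a law $\tilde P$ in three stages.

1. Draw $M$ conditioned to be one of the states above.
2. Given $M=m$, draw $(U,Z)$ from Theorem 2 applied to $P(Z\in\cdot\mid M=m,\mathcal E')$ at noise level $s$.
3. Draw $X$ from its $P$-conditional law given $M$, $Z$ and $\mathcal E'$.

Set $V=(M,U)$ and $Y_u=Z+W_u$, with $W$ independent of everything else. For the rest of the proof, expectations and informations refer to $\tilde P$. We write $o_\varepsilon(1)$ for a quantity that vanishes as $n\to\infty$ and then $\varepsilon\to0$, and $o_\varepsilon(n)$ for $n$ times such a quantity.

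For large $n$, the new law of $(M,X,Z)$ has density at most $\vartheta^{-2}e^{\varepsilon d}\le e^{2\varepsilon d}$ with respect to the original law $P(m)f_m(x)P_X(dx)P_{Z|X}(dz\mid x)$. The chain rule and the bound $f_M(X)\le e^{Rn}$ give
$$\mathrm{KL}(\tilde P_X\|P_X),\quad\mathrm{KL}(\tilde P_{Y_t}\|P_t),\quad\mathbb E\,\mathrm{KL}(\tilde P_{Z|M,X}\|P_{Z|X})\ \le\ 2\varepsilon d,\tag{13}$$
and $I(M;X)\le Rn+2\varepsilon d$.

**Step 1: the cost is at most $R$.** The chain $U-(M,Z)-X$ is Markov. By Theorem 2(ii),
$$I(V;X)-I(V;Y_s)\le I(M;X)+I(U;Z\mid M)-I(U;Y_s\mid M)\le Rn+3\varepsilon d.\tag{14}$$

**Step 2: $V$ carries $\ell$ nats on the cue.** Apply Theorem 2(iii) and Lemma 4, noting that $\Lambda\le\log d$ for large $n$. They provide $Q_V\in\mathcal Q$ and a vector $\hat Y_s$, with conditional law $Q_V$ given $V$, such that $\mathbb E|\hat Y_s-Y_s|^2=o_\varepsilon(n)$. Make this coupling independently of $W_t-W_s$, and put $\hat Y=\hat Y_s+W_t-W_s$. The conditional density of $\hat Y$ is $g:=g_{Q_V}$.

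By (12), $\mathbb E|\log F_M(\hat Y)-\log F_M(Y_t)|=o_\varepsilon(n)$. Since $Z\in S_M$, the variance bound in (12) then shows that $F_M(\hat Y)\ge e^{cn}$ with probability $1-o_\varepsilon(1)$. On the other hand, (11) gives
$$\tilde P\big(g(\hat Y)\le e^\ell P_t(\hat Y),\ F_M(\hat Y)\ge e^{cn}\big)\le3e^{-cn}.$$
Thus $\log(g/P_t)(\hat Y)>\ell$ with probability $1-o_\varepsilon(1)$. The negative part of a log-likelihood ratio has mean at most 1. Using (1) and (2),
$$\begin{aligned}\ell-o_\varepsilon(n)&\le-h(\hat Y\mid V)-\mathbb E\log P_t(\hat Y)\\&\le-h(Y_t\mid V)-\mathbb E\log P_t(Y_t)+o_\varepsilon(n)\\&=I(V;Y_t)+\mathrm{KL}(\tilde P_{Y_t}\|P_t)+o_\varepsilon(n).\end{aligned}$$
By (13) and data processing,
$$I(V;Y_s)\ge\ell-o_\varepsilon(n).\tag{15}$$

**Step 3: given the key, $V$ says little about the cue.** Let $\mathsf D(\cdot)$ denote the expected KL divergence of the $\tilde P$-law of its argument given $(V,X)$ from the $P$-law given $X$. In $\mathsf D(\cdot\mid\cdot)$, both laws are further conditioned on the second argument. We claim that $\mathsf D(Z)=o_\varepsilon(n)$.

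First, $\mathsf D(Z)\le I(U;Z\mid M)+2\varepsilon d$ is finite. Next, $U$ and $X$ are independent given $(M,Z,Y_s)$. So (13) and Theorem 2(ii) give
$$\mathsf D(Z\mid Y_s)\le I(U;Z\mid M,X,Y_s)+2\varepsilon d\le I(U;Z\mid M,Y_s)+2\varepsilon d\le3\varepsilon d .$$

Fix $K$ and let $\zeta$ list the cells of the blocks of $Z$. By Lemma 3 and (13), $\mathsf D(\zeta)\le Cn/K+2\varepsilon d$. Under $P$, given $(X,\zeta)$, the blocks of $Z$ are independent and lie in sets of diameter at most $2K\sqrt r$. So (S4) applies to the channel from $Z$ to $Y_s$ with some $\omega_K>0$. By the chain rule, and since $\mathsf D(Z\mid Y_s,\zeta)\le\mathsf D(Z\mid Y_s)$,
$$\mathsf D(Z\mid\zeta)=\mathsf D(Y_s\mid\zeta)+\mathsf D(Z\mid Y_s,\zeta)\le(1-\omega_K)\,\mathsf D(Z\mid\zeta)+3\varepsilon d .$$
Hence $\mathsf D(Z)\le Cn/K+(2+3/\omega_K)\varepsilon d$ for every $K$. This proves the claim.

**Step 4: restoring the source law.** We use (S3) twice. Given $(V,X)$, couple $Z$ with $Z''\sim P_{Z|X}$. Then draw $X'\sim P_X$ from a coupling with $X$, using fresh randomness and $X$ alone. By Step 3 and (13), each coupling changes $o_\varepsilon(n)$ blocks on average.

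Form $Z'$ from $Z''$ as follows. On every block where $X'\ne X$, resample from the block channel with input taken from $X'$. Given $(V,X,X')$, the law of $Z'$ is then $P_{Z|X}(\cdot\mid X')$. With $Y'=Z'+W_1$, the pair $(X',Y')$ has exactly the source law, the chain $V-X'-Y'$ is Markov, and $I(V;X')\le I(V;X)$.

Cauchy–Schwarz and the fourth-moment bounds give $\mathbb E|Z-Z'|^2=o_\varepsilon(n)$. By (2), $I(V;Y')=I(V;Y_1)+o_\varepsilon(n)$. Finally,
$$I(V;Y_s)-I(V;Y_1)\le I(Z;Y_s\mid Y_1)=h(Y_s)-h(Y_1)+\tfrac d2\log\tfrac1s\le\delta n .$$
So (14) and (15) become
$$I(V;X')-I(V;Y')\le(R+\delta)n+o_\varepsilon(n),\qquad I(V;Y')\ge(\alpha-2\delta)n-o_\varepsilon(n).$$
For small $\varepsilon$ and large $n$, Lemma 1 yields $\Phi(\alpha-3\delta)\le R+2\delta$. This contradicts (9). □

### C.3 Proof of Theorem 3

Return to the original law. Fix a constant $b_0\le b$ and truncate values and answers to their first $b_0$ bits. This cannot lower the accuracy. Let $\phi_m(y)$ be the probability vector of the answer given $M=m$ and $Y_t=y$. Each coordinate has the form $u*\gamma_{1-t}$ with $0\le u\le1$.

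Take $c$, $\Omega$ and $\mathcal H$ from Lemma 5, and a minimal $e^{-cn}$-net of the unit ball of $\mathcal H$. Form all $2^{b_0}$-tuples from the net, extend them by zero outside $\Omega$, and project them pointwise onto the probability simplex. This gives a class $\mathcal G$, independent of the data, with $\log|\mathcal G|\le Cne^{\alpha n/2}=o(N)$. For each $m$, some $\hat\phi_m\in\mathcal G$ satisfies
$$\int_\Omega|\phi_m-\hat\phi_m|^2\,dP_t\le Ce^{-2cn}.$$

Given $M=m$, the law of $Y_t$ restricted to $\mathcal E$ is $F_mP_t$. Therefore
$$\mathbb E\Big[|\phi_M-\hat\phi_M|^2(Y_t)\,;\ \mathcal E,\ Y_t\in\Omega,\ F_M(Y_t)\le e^{cn}\Big]\le Ce^{-cn}.$$
By Proposition 1, the accuracy is at most $\mathbb E\,\hat\phi_M(Y_t)_{v_J}+\Pr(\mathcal E^c)+o(1)$.

For fixed $\phi\in\mathcal G$, the variables $(\phi*\gamma_t)(Z_j)_{v_j}$ are independent, lie in $[0,1]$, and have mean $2^{-b_0}$. Hoeffding's lemma gives
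$$\mathbb E\,\hat\phi_M(Y_t)_{v_J}\le\mathbb E\max_{\phi\in\mathcal G}\frac1N\sum_j(\phi*\gamma_t)(Z_j)_{v_j}\le2^{-b_0}+\sqrt{\frac{\log|\mathcal G|}{2N}}.$$
Now apply (10). Take $b_0=b$ if $b$ is fixed, and let $b_0\to\infty$ after $n\to\infty$ otherwise. □

## D CAPACITY AT A BUDGET

### D.1 Proof of Theorem 1: converse for type (G)

Fix the shared randomness so that the accuracy does not decrease. Independence of the entries gives
$$\frac{\log|\mathcal M|}N\ge\frac1N\sum_jI(k_j,v_j;M)\ge I(X,v_J;M)=I(X;M)+I(v_J;M,X).$$
Fano's inequality gives $I(v_J;M,X)\ge I(v_J;\hat v)\ge a\beta n-o(n)$. Note that $a\beta=(a-a_0)\beta$, since $\beta>0$ forces $a_0=0$.

The negative part of $\log f_M(X)$ has mean at most 1. For $0<R<\Phi(\alpha)$, Theorem 3 therefore gives
$$I(X;M)\ge Rn\Pr(\log f_M(X)>Rn)-1\ge(a-a_0)Rn-o(n).$$
Let $R\uparrow\Phi(\alpha)$. If $\Phi(\alpha)=0$, the bound $I(X;M)\ge0$ suffices. □

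### D.2 Proof of Theorem 1: converse for type (F)

Let the cue alphabet be $\{1,\dots,r\}$, and let $\Pi$ be the transition matrix. Let $\Pi_K$ be the channel $y\mapsto\arg\max(Ke_y+G)$, where $e_y$ is a coordinate vector of $\mathbb R^r$. It tends to the identity as $K\to\infty$. Since $\Pi$ has positive entries, $\Pi\,\Pi_K^{-1}$ is stochastic for large $K$. Let $Y_0'$ be its output on $X_0$, and put $Z_0=Ke_{Y_0'}$.

Then $Y_0=\arg\max(Z_0+G)$ has the correct joint law with $X_0$. So any memory for the finite source is also a memory for the type (G) source $(X_0,Z_0+G)$. For every Markov chain from $V$ through $X_0$,
$$I(V;Z_0+G)\le I(V;Y_0')\le I(V;Y_0)+\epsilon_K,\qquad\epsilon_K:=H(Y_0'\mid Y_0)\to0 .$$
The key cost of the new source is therefore at least $\Phi(\alpha-\epsilon_K)-\epsilon_K$. Apply D.1 and let $K\to\infty$. □

### D.3 Proof of Theorem 1: achievability

Fix $\varepsilon>0$. By continuity of $\Phi$, choose $V$ and $\alpha'$ with $\alpha<\alpha'<I(V;Y_0)$ and $I_0:=I(V;X_0)\le\Phi(\alpha)+\alpha+\varepsilon$. Write $\imath$ for information density. For a word $c$ of length $n$, let $B_c=\{y:\imath(c;y)\ge\alpha'n\}$. A cue independent of $c$ lies in $B_c$ with probability at most $e^{-\alpha'n}$.

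**Codebook.** Say that $c$ *matches* $x$ if $\Pr(Y\in B_c\mid X=x)\ge1-\epsilon_n$ and $\imath(c;x)\le(I_0+\varepsilon/2)n$. If $\epsilon_n\to0$ slowly enough, the law of large numbers shows that $n$ independent copies of $(V,X_0)$ match with probability $1-o(1)$. By a change of measure, for keys $x$ outside a set of probability $o(1)$, an independent word from $P_V^n$ matches $x$ with probability at least $\frac12e^{-(I_0+\varepsilon/2)n}$. Hence some codebook $\mathcal C$ of size $\lceil e^{(I_0+\varepsilon)n}\rceil$ contains a match $c(x)$ for a random key with probability $1-o(1)$. Define $c(x)$ arbitrarily when there is no match.

**Encoder.** Keep a fixed fraction $p=(a-a_0)/(1-a_0)$ of the entries, and drop those whose value is the zero string. Store the set of remaining pairs $(c(k_j),v_j)$. With probability $1-o(1)$ it has at most $N'=\lceil(a-a_0+\varepsilon)N\rceil$ elements; otherwise store the empty set. There are at most $(e|\mathcal C|2^b/N')^{N'}$ states, so the limiting rate is at most
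$$(a-a_0+\varepsilon)\big(\Phi(\alpha)+\beta+2\varepsilon\big).$$

**Reader.** Return the value of any stored pair with $Y\in B_c$, and return the zero string if there is none. With probability $1-o(1)$, the cue lies in $B_{c(k_J)}$. It lies in some $B_{c(k_j)}$ with $j\ne J$ with probability at most $Ne^{-\alpha'n}=o(1)$. The accuracy is therefore at least $p+(1-p)a_0-o(1)=a-o(1)$. Let $\varepsilon\to0$. □

### D.4 Proofs of the corollaries

**Corollary 1.** This is the Gaussian information bottleneck (Chechik et al., 2005). Let one block have independent coordinates $X_i\sim\mathcal N(0,\lambda_i)$, and define $V_i$ as in A.2. Write $I(V_i;X_i)=\frac12\log(\lambda_i/\kappa_i)$, with $\kappa_i\le\lambda_i$. The conditional entropy power inequality gives
$$I(V_i;Y_i)\le\tfrac12\log\frac{1+\lambda_i}{1+\kappa_i},$$
and independent Gaussian test channels attain equality. Minimizing $\sum_i\frac12\log(\lambda_i/\kappa_i)$ subject to these upper bounds summing to at least $\alpha$ is a convex program in the variables $\log\kappa_i$. Its optimality conditions give $\kappa_i=\min(\lambda_i,\kappa)$. Each band contributes two coordinates.

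**Corollary 2.** Corollary 1 gives $1+\kappa=(1+\lambda)N^{-1/D}$ and
$$R_{\rm key}=D\log\frac{\lambda}{1+\lambda-N^{1/D}}$$
to leading order. Solve for $N$ and apply Theorem 1 with $a=1$ and $a_0=\beta=0$. Loads with $\alpha\ge I(X_0;Y_0)$ are also excluded: the proof in Appendix C applies to them with any smaller exponent in place of $\alpha$, and the displayed cost diverges as that exponent approaches $I(X_0;Y_0)$.

**Corollary 3.** If $H(X_0\mid V)=h_2(\tau)$, then $H(Y_0\mid V)\ge h_2(\varphi\star\tau)$ (Wyner & Ziv, 1973). A binary symmetric test channel attains equality. Substituting in the definition of $\Phi$ gives the claim. □
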